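# The Time Saved by a Path Tolerance: Sharp Exponents from the Switch Points of Numerical Integration

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Numerical Integration (*NI*) method gives the fastest motion along a path that is followed exactly. This letter studies the time saved when the robot may leave the path by a small distance $\varepsilon$. We consider rest-to-rest motions of a fully actuated holonomic robot with torque and velocity limits. The path is fixed, simple, $C^1$ and piecewise smooth, and the robot can stand still on it with torque to spare. For every such path the saving is $O(\varepsilon^{1/3})$, and this exponent is sharp. Under explicit nondegeneracy conditions, the saving is governed by the junctions of the *NI* profile. Discontinuity switch points give the exponent $1/3$, tangent switch points give $1/2$, and a smooth change of the saturated actuator gives $2/3$. In these cases an area rule in the phase plane yields the exact leading constant. A zero-inertia switch point gives the exponent $(1+2r)/3$ when a local ratio $r$ is below $1/2$. Examples show that every exponent in $[1/3,2/3]$ occurs.

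## I. Introduction

Decoupled planning first selects a geometric path and then assigns a time law to it. The second stage is a problem in the plane $(s,\dot s)$. It can be solved by *NI* [1], [2], convex optimization [3] or reachability analysis [4].

The structure of the solution is well studied. Its switch points are classified as tangent, discontinuity and zero-inertia points [5]–[7], and velocity limits are treated in [8], [9]. Shen, Zhang and Fang [10] prove how accelerating and decelerating curves cross, which switch points survive, and when velocity limits make the original algorithm fail. Spasojevic, Murali and Karaman [11] prove that the optimal profile varies continuously when the acceleration bounds are relaxed.

All these results keep the robot exactly on the path, whereas a real task allows a tolerance. With a tolerance, the problem has $2n$ states and is nonconvex. The closest works, on tube following [12], [13], solve it numerically. To our knowledge, it has not been determined how far the *NI* time lies from the optimum in a thin tube, or which parts of the path cause the difference.

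This letter addresses both questions. Let $T(\varepsilon)$ be the minimum time with tolerance $\varepsilon$. Under assumptions H1–H3 below, the contributions are as follows.

1. *Property 1* gives $T(0)-T(\varepsilon)\le K\varepsilon^{1/3}$, with no assumption on the switching structure.
2. For *regular* profiles (Section II-C), *Property 5* assigns exponents to the junctions and shows that the smallest gives the order of the saving. If no junction has an exponent, the saving is $o(\varepsilon^{2/3})$.
3. The leading constant is also computed, and attained by a construction, unless the smallest exponent belongs to a zero-inertia point or to an actuator change at a curvature jump.

Thus the saving can be far larger than $\varepsilon$ even on an analytic path. The proofs use two standard devices: the linearity of the constraints in $\dot s^2$ [3], and slowing a motion to gain torque margin [14], [15].

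Section II sets up the problem. Section III states the properties and proves the main one. Section IV gives examples, and Section V concludes.

## II. Numerical Integration

### A. Time-optimal Planning with a Path Tolerance

The configuration $q\in\mathbb R^n$ obeys finitely many torque and velocity constraints, called *rows*:

$$M_k(q)\ddot q+\dot q^{\mathrm T}P_k(q)\dot q+Q_k(q)\le0,\quad k\in\mathcal T,\tag{1}$$

$$M_k(q)\dot q\le1,\quad k\in\mathcal V.\tag{2}$$

Here $M_k$ is a row vector and $P_k$ is symmetric. We assume throughout:

- **H1.** The coefficients are smooth. On the path every $M_k$ is nonzero, and each of the families $(M_k)_{k\in\mathcal T}$ and $(M_k)_{k\in\mathcal V}$ positively spans $\mathbb R^n$.
- **H2.** $Q_k<0$ on the path.
- **H3.** The path $\gamma:[0,s_e]\to\mathbb R^n$ is injective, $C^1$ and of unit speed. Finitely many *knots* cut it into closed smooth pieces.

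H1 holds for a rigid manipulator with two-sided limits on all joint torques and velocities. It bounds $\dot q$ and $\ddot q$ near the path.

An *$\varepsilon$-motion* has Lipschitz velocity, goes from rest at $\gamma(0)$ to rest at $\gamma(s_e)$, satisfies (1)–(2) almost everywhere, and stays within Euclidean distance $\varepsilon$ of the path. It may reverse. The infimum of the durations of $\varepsilon$-motions is $T(\varepsilon)$.

### B. Notations

$K$: A constant that may depend on the robot, the path and fixed auxiliary parameters, but not on $\varepsilon$ or the motion. Throughout, $\varepsilon$ is small. A prime denotes $d/ds$, and $\asymp$ denotes equality up to positive constant factors.

$A_k,B_k,C_k$: The functions $M_k\gamma'$, $M_k\gamma''+\gamma'^{\mathrm T}P_k\gamma'$ and $Q_k$ along the path. With $x=\dot s^2$, the rows on the path read

$$\tfrac12A_kx'+B_kx+C_k\le0\ \ (k\in\mathcal T),\qquad A_k\sqrt x\le1\ \ (k\in\mathcal V).\tag{3}$$

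$x_*,v_*,T_*$: Call a Lipschitz function $x\ge0$ *feasible* if it satisfies (3) and vanishes at both ends. Feasible functions are uniformly Lipschitz and are closed under maxima and uniform limits. Hence there is a greatest one, $x_*$ (compare [11]). We call $v_*=\sqrt{x_*}$ the *NI profile*. By H2, a small multiple of $\min(s,s_e-s)$ is feasible, so

$$x_*(s)\ge K^{-1}\min(s,s_e-s).\tag{4}$$

In particular, $T_*=\int_0^{s_e}ds/v_*$ is finite.

*Slack*: The right side minus the left side of a row of (3), evaluated on $x_*$.

$N_k,F_k$: Where $A_k\ne0$, put $N_k=M_k/A_k$ and, for a torque row,

$$F_k(s,v)=-\frac{B_kv^2+C_k}{A_kv}.$$

*$k$-profile*: For a torque row, a solution of $v'=F_k(s,v)$. If $A_k>0$, it is a $\beta$-profile, the row says $v'\le F_k$, and *downstream* means to the right. If $A_k<0$, it is an $\alpha$-profile, the row says $v'\ge F_k$, and downstream means to the left. For a velocity row with $A_k>0$, the $k$-profile is $1/A_k$.

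*Mirror image*: The problem obtained by reversing time and the direction of the path. This exchanges $\alpha$ and $\beta$, so mirror cases need no separate proof.

### C. Junctions of the NI Profile

The profile $v_*$ is *regular* if finitely many *junctions*, including all knots, cut $[0,s_e]$ into closed arcs as follows.

On each arc, $x_*$ is smooth and one *active* row has zero slack. The other rows have positive slack inside the arc and at the two ends of the path. The active row has $A_k\neq0$ on the closed arc, except at zero-inertia switch points. An arc is a $\beta$-, $\alpha$- or $V$-arc according to its active row, where $V$ stands for a velocity row.

Each junction $s_0$, with $v_0=v_*(s_0)$, is of one of the types below. The slacks of all rows not named in its description have positive one-sided limits.

**Plain knot.** The same row is active on both sides.

**Peak.** A $\beta$- or $V$-arc is followed by an $\alpha$- or $V$-arc of another row. The point is not a knot, and $v_*'(s_0-)>v_*'(s_0+)$.

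**Handover.** A $\beta$- or $V$-arc of row $i$ is followed by a $\beta$-arc of row $j$, or the mirror image occurs. The $i$- and $j$-profiles through $(s_0,v_0)$ satisfy

$$v_i-v_j=(g_\pm+o(1))|s-s_0|^\nu\quad\text{as }s\to s_0\pm,\qquad g_\pm>0.\tag{5}$$

A *smooth* handover is not a knot and has $\nu=2$, $g_\pm=g$. A *jump* handover is a knot and has $\nu=1$.

**Switch point.** An $\alpha$-arc is followed by a $\beta$-arc. The first three kinds involve torque rows $i,j$ with $A_i>0>A_j$. With $G=F_i-F_j$, they use the condition

$$G(s,v_*(s))=(g_\pm+o(1))|s-s_0|^\nu\quad\text{as }s\to s_0\pm,\qquad g_\pm>0.\tag{6}$$

On a side where (6) holds, the curve $G=0$ is locally the maximum velocity curve $MVC$.

- *Tangent.* Rows $j$ and $i$ are active on the left and right. The point is not a knot, and (6) holds with $\nu=2$, $g_\pm=g$.
- *Kink.* Rows $j$ and $i$ are active on the left and right. The point is a knot, and (6) holds with $\nu=1$.
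- *Discontinuity.* The point is a knot. On the right, $i$ is active, (6) holds with $\nu=1$, $g_+=g$, and only $i,j$ have slack tending to zero. On the left, only the active row $j'$ has slack tending to zero, and $j'=j$ is allowed. The mirror image is included.
- *Zero-inertia.* One row $k$ is active on both sides, the point is not a knot, and $A_k(s_0)=0<A_k'(s_0)$. The ratio $r=B_k(s_0)/A_k'(s_0)$ is positive by H2. We require $r\ne1/2$.

At junctions described by (5) or (6), we also require

$$\rho:=|N_i(s_0)-N_j(s_0)|>0.$$

On each side where (6) holds, $G(s_0,v_0)=0$. It follows that $\partial_vG$ tends to $-b$ there, where

$$b=\frac{2}{v_0^2}\Big(\frac{C_j}{A_j}-\frac{C_i}{A_i}\Big)(s_0)>0.$$

## III. Properties

*Properties 1–4* are proved in Appendices A–D. *Property 5* is the main result.

### A. Property of All Paths

Extend $\gamma$ smoothly a little beyond its ends. The nearest-point projection onto an embedded $C^{1,1}$ arc is unique and Lipschitz near the arc [16]. An $\varepsilon$-motion, extended by rest, can therefore be written as

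$$q=\gamma(s)+e,\qquad \dot q=v\gamma'(s)+p,\qquad e,p\perp\gamma'(s),$$

with $|e|\le\varepsilon$ and $-3\varepsilon\le s\le s_e+3\varepsilon$. The functions $s,v,p$ are uniformly Lipschitz in time. Differentiating $e\cdot\gamma'(s)=0$ gives the first two relations in

$$\dot s=v+O(\varepsilon),\qquad \dot e=p+O(\varepsilon),\qquad p=O(\sqrt\varepsilon).\tag{7}$$

The third follows by integrating the second over a time $\sqrt\varepsilon$. With $R_k=2\gamma'^{\mathrm T}P_k$, substitution into (1)–(2) gives

$$A_k\dot v+B_kv^2+C_k+M_k\dot p+vR_kp\le K\varepsilon,\tag{8}$$

$$A_kv+M_kp\le1+K\varepsilon.\tag{9}$$

**Property 1.** *Under H1–H3, $T(0)=T_*$ and*

$$0\le T(0)-T(\varepsilon)\le K\varepsilon^{1/3}.\tag{10}$$

*With $x_*$ extended by zero, every $\varepsilon$-motion also satisfies*

$$\max(v,0)^2\le x_*(s)+K\varepsilon^{1/3}.\tag{11}$$

### B. Properties of $\alpha$-profiles and $\beta$-profiles in a Tube

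For each $\varepsilon$, fix an $\varepsilon$-motion of duration at most $T(\varepsilon)+\varepsilon$. The *time saved* on an interval is the time that $v_*$ spends there minus the time that this motion spends there.

Off the path, each row sees its own path speed,

$$u_k=N_k\dot q=v+N_kp.$$

A function of $s$ is *negligible* if its integrals over all subintervals are uniformly $O(\varepsilon)$.

**Property 2.** *Let $I\subset(0,s_e)$ be a compact interval. The motion crosses $I$ once, with $\dot s>0$, and $v\to v_*$ uniformly on $I$. The following hold for rows whose coefficient $A$ does not vanish on $I$.*

*(a) For a torque row $k$ with $A_k>0$ and any row $l$, we have $u_k'\le F_k(s,u_l)$ up to a negligible term. The inequality is reversed if $A_k<0$.*

*(b) Let $\hat v$ be a profile of a torque row $k$, with values in a fixed compact subset of $(0,\infty)$. If $u_k\le\hat v$ at a point, then $u_k\le\hat v+K\varepsilon$ downstream of it. If $u_k\ge\hat v$ at a point, then $u_k\ge\hat v-K\varepsilon$ upstream of it. For a velocity row with $A_k>0$, we have $u_k\le1/A_k+K\varepsilon$.*

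*(c) The time saved on a subinterval is at most $\int(u_k-v_*)v_*^{-2}ds+K\varepsilon$.*

*(d) On intervals shrinking to $s_0\in I$, a primitive of $u_i-u_j$ oscillates by at most $(2\rho v_0+o(1))\varepsilon$, where $\rho=|N_i(s_0)-N_j(s_0)|$ and $v_0=v_*(s_0)$.*

So each $u_k$ obeys the usual *NI* comparison up to $O(\varepsilon)$. Two of them can differ, but (d) limits the area between their graphs.

**Property 3.** *Let $v_*$ be regular, let $k$ be its first active row, and fix a small $\eta>0$. The time saved before $s$ reaches $\eta$ is at most $K\varepsilon$, and $u_k(\eta)\le v_*(\eta)+K\varepsilon$. The mirror statement holds at $s_e-\eta$.*

**Property 4.** *Let $s_0$ be a zero-inertia switch point of a regular profile, and fix a small $\eta>0$. Consider the time saved on $[s_0-\eta,s_0+\eta]$ and the values of $u_k-v_*$ at $s_0\pm\eta$. They are at most $K\varepsilon^{(1+2r)/3}$ if $r<1/2$, and at most $o(\varepsilon^{2/3})$ if $r>1/2$.*

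### C. Property of NI with a Path Tolerance

For $\lambda\ge0$, define an area $S(\lambda)$ as follows, with $g_\pm$ chosen by the sign of $\xi$. At a handover,

$$S(\lambda)=\int(\lambda-g_\pm|\xi|^\nu)_+\,d\xi.$$

At a tangent, kink or discontinuity switch point,

$$S(\lambda)=\max(H_\lambda-\operatorname{conv}H_\lambda),\qquad H_\lambda(\xi)=\frac{g_\pm|\xi|^{\nu+2}}{(\nu+1)(\nu+2)}-\frac{b\lambda\xi^2}{2}.$$

Here $\operatorname{conv}$ is the convex envelope on $\mathbb R$, or on $\xi\ge0$ at a discontinuity point. By scaling, $S(\lambda)=S(1)\lambda^{1/\theta}$, with $\theta=\nu/(\nu+1)$ at handovers and $\theta=\nu/(\nu+2)$ at these switch points. Define $\lambda(s_0)$ by the *area rule*

$$S(\lambda(s_0))=2\rho v_0.\tag{12}$$

The table lists the resulting values, and assigns an exponent to zero-inertia points with $r<1/2$.

| Junction | $\theta(s_0)$ | $\lambda(s_0)$ |
|---|---|---|
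| Discontinuity | $1/3$ | $(24g^2\rho v_0)^{1/3}/b$ |
| Kink | $1/3$ | by (12); $(3g^2\rho v_0)^{1/3}/b$ if $g_\pm=g$ |
| Zero-inertia, $r<1/2$ | $(1+2r)/3$ | not defined |
| Tangent | $1/2$ | $(8g\rho v_0/3)^{1/2}/b$ |
| Jump handover | $1/2$ | by (12), used only as an upper bound |
| Smooth handover | $2/3$ | $(9g\rho^2v_0^2/4)^{1/3}$ |

Other junctions have no exponent. Let $\theta_*$ be the minimum of $2/3$ and all the exponents. A junction is *dominant* if its exponent equals $\theta_*$.

For a junction at which $\lambda$ is defined, let $I(s_0)$ run from $s_0$ downstream to the next peak. At a switch point it runs in both directions. With $k$ the active row at each point, put

$$w(s_0)=\int_{I(s_0)}\frac{\varphi}{v_*^2}\,ds,\qquad \varphi(s)=\frac{v_0}{v_*(s)}\exp\Big(-2\int_{s_0}^s\frac{B_k}{A_k}\Big).\tag{13}$$

**Property 5.** *Assume H1–H3, and let $v_*$ be regular.*

*(i) If a dominant junction exists, then $T(0)-T(\varepsilon)\asymp\varepsilon^{\theta_*}$.*

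*(ii) If no dominant junction is a zero-inertia point or a jump handover, then*

$$T(0)-T(\varepsilon)=\Big(\sum_{s_0\ \mathrm{dominant}}w(s_0)\lambda(s_0)+o(1)\Big)\varepsilon^{\theta_*},\tag{14}$$

*where an empty sum is zero.*

*Proof.* Put $\delta=\varepsilon^{\theta_*}$. A speed has *lift* $\ell$ at a point if it equals $v_*+(\ell+o(1))\delta$ there. Along a torque arc, the lift of a profile solves

$$\ell'=\partial_vF_k(s,v_*)\,\ell=-(2B_k/A_k+v_*'/v_*)\,\ell.$$

The function $\varphi$ in (13) is the solution with $\varphi(s_0)=1$.

At a junction described by (5) or (6), put $\tau=\delta^{1/\nu}$ and $\xi=(s-s_0)/\tau$. Its *window* is $|\xi|\le R$, or $0\le\xi\le R$ at a discontinuity point, with $R$ large and fixed. Let $\lambda=\lambda(s_0)$ if the junction is dominant, and $\lambda=0$ otherwise. In both cases, with $\theta=\theta(s_0)$,

$$2\rho v_0\,\varepsilon/\delta^{1/\theta}\to S(\lambda).\tag{15}$$

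Note that $\delta^{1/\theta}$ equals $\delta\tau$ at a handover and $\delta\tau^2$ at a switch point.

Steps 1–3 bound the saving from above. Steps 4–5 construct motions that achieve it.

*Step 1: To show that a handover adds at most $\lambda$ to the lift.*

Suppose $u_i$ arrives with lift at most $\ell$. By *Property 2(b)*, $u_i\le v_i+(\ell+o(1))\delta$ throughout the window.

Let $\lambda<\lambda_1<\lambda+1$. Assume that, along a sequence $\varepsilon\to0$, we have $u_j\ge v_j+(\ell+\lambda_1)\delta$ at the downstream end of the window. By *Property 2(b)*, this inequality holds up to $o(\delta)$ on the whole window. Then (5) gives

$$u_j-u_i\ge\delta\,(\lambda_1-g_\pm|\xi|^\nu-o(1)).$$

Integrate over the interval where $g_\pm|\xi|^\nu\le\lambda_1$. *Property 2(d)* and (15) yield $S(\lambda_1)\le S(\lambda)$, which is false. Hence $u_j$ leaves with lift at most $\ell+\lambda$.

Since $u_i\le v_*+K\delta$ in the window, *Property 2(c)* bounds the time saved there by $o(\delta)$.

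*Step 2: To show that a tangent, kink or discontinuity point emits lifts of at most $\lambda$.*

Let $\lambda<\lambda_1<\lambda+1$ and $H=H_{\lambda_1}$. On $\mathbb R$, the derivative $H'$ increases, then decreases, then increases. So $H-\operatorname{conv}H$ is positive on one interval $(\xi_-,\xi_+)$ and has its maximum at one point $\xi_0$. The points $\xi_-,\xi_0,\xi_+$ are the zeros of $H'-H'(\xi_0)$, and they are simple. At a discontinuity point, $\xi_-=0$ is instead the end of the domain, and only $\xi_0,\xi_+$ are zeros.

Assume that, along a sequence, $u_i\ge v_*+\lambda_1\delta$ at the right end of the window, or $u_j\ge v_*+\lambda_1\delta$ at its left end. Call this speed $u$. By (6), the $i$- and $j$-profiles through $(s_0,v_0)$ are within $O(\tau^{\nu+1})=o(\delta)$ of $v_*$ in the window. *Property 2(b)* therefore gives $u\ge v_*+(\lambda_1-o(1))\delta$ on the whole window.

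Now $u\to v_0$, and $G$ decreases in $v$ near $v_0$. By *Property 2(a)*, up to a negligible term,

$$(u_i-u_j)'\le G(s,u)\le\delta\,(H''(\xi)+o(1)).$$

Put

$$D(\xi)=\frac1{\delta\tau^2}\int_{s_0}^{s_0+\tau\xi}(u_i-u_j)\,ds.$$

The negligible term contributes $O(\varepsilon/(\delta\tau))=o(1)$ to $dD/d\xi$. Thus $D-H$ is uniformly within $o(1)$ of a concave function. Comparing its value at $\xi_0$ with its chord over $[\xi_-,\xi_+]$ shows that $D$ oscillates by at least $S(\lambda_1)-o(1)$. This contradicts *Property 2(d)* and (15).

Both outgoing lifts are therefore at most $\lambda$. At a discontinuity point, the bound passes from $u_j$ to $u_{j'}$, because they differ by $O(\sqrt\varepsilon)$ and $\delta=\varepsilon^{1/3}$.

By (11), the time saved in the window is at most $K\varepsilon^{1/3}\tau$. This is $o(\delta)$, since either $\tau=\delta$, or $\tau=\sqrt\delta$ and $\delta\ge\sqrt\varepsilon$.

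*Step 3: To sum the bounds.*

Each maximal chain of $\beta$-arcs, or of $\alpha$-arcs, starts at an end of the path, a handover from a $V$-arc, or a switch point. It runs downstream to a peak.

The initial lift is bounded by *Property 3*, Step 1, Step 2 or *Property 4*. The bound propagates along the chain by *Property 2(b)* and Step 1. On $V$-arcs the lift is at most zero.

Now apply *Property 2(c)* on each arc, outside the windows and the $\eta$-neighborhoods already treated. The total saving is at most $K\delta$. Under the hypothesis of (ii), the quantities in *Property 4* are at most $o(\delta)$. The lift is then at most the sum of the functions $\lambda(s_0)\varphi\,1_{I(s_0)}$ over the dominant junctions. This proves the upper bound in (14).

*Step 4: To attain the constant in (14).*

We prescribe a speed $v(s)$, equal to $v_*$ near the ends, and a Lipschitz vector function $z(s)$ supported near the dominant junctions. Near each of them, $z$ is parallel to a fixed unit vector $\mathbf n$, and a primitive of $\mathbf n\cdot z/v$ oscillates by at most $2\varepsilon$.

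Choose a primitive $e$ of $z/v$ with $|e|\le\varepsilon$, and cut it off smoothly in a fixed neighborhood of the junction. The motion $q=\gamma(s)+e(s)$, $\dot s=v$, stays in the tube. Put $u_k=v+N_kz$. For bounded $(v^2)'$ and $z'$, the left side of (1) is

$$v(A_kv'+M_kz')+B_kv^2+C_k+O(|z|+\varepsilon).$$

Where $A_k$ and $v$ are bounded away from zero, this equals

$$A_kv\,\big(u_k'-F_k(s,u_k)\big)+O(|z|+\varepsilon).\tag{16}$$

The left side of (2) is $A_kv+M_kz+O(\varepsilon)$. By H2, a uniform violation $o(\delta)$ is removed by slowing the motion by a factor $1+o(\delta)$. Such violations may therefore be ignored.

Away from the junctions, take $z=0$ and follow the profile of the active row, with the lift inherited from upstream. Every row with slack at least $K\delta$ then holds. In the constructions below, $v-v_*$, $z$ and $z'$ tend to zero, and $v'$ is within $o(1)$ of the corresponding one-sided slope of $v_*$. So only the rows named at each junction need checking.

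*Peaks.* Take the smaller of the two incoming profiles. They cross transversally at $s_0+O(\delta)$. Each satisfies the other's row on its own side. For a torque row this follows from the strict slope inequality, and for a velocity row from taking the minimum.

*Other junctions that are not dominant.* Continue the profile through a plain knot. Keep $v=v_*$ near a switch point or a handover from a $V$-arc. At a handover between $\beta$-arcs, solve $v'=\min(F_i,F_j)$, an equation that $v_*$ also solves. It is Lipschitz in $v$, so the lift changes by $o(1)$ across $|s-s_0|\le\sqrt\delta$. Outside this interval, the minimum is attained by the active row.

At dominant junctions, fix $0<c<1$, put $\lambda_1=c\lambda$, and take $\mathbf n$ along $(N_i-N_j)(s_0)$. To *follow both* of two curves $\hat v_i,\hat v_j$ means to set

$$z=\frac{\hat v_i-\hat v_j}{(N_i-N_j)\mathbf n}\,\mathbf n,\qquad v=\hat v_i-N_iz.$$

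Then $u_i=\hat v_i$ and $u_j=\hat v_j$. In the next two constructions, the primitive of $\mathbf n\cdot z/v$ oscillates by $(S(\lambda_1)+o(1))\varepsilon/(\rho v_0)$. By (12), this is less than $2\varepsilon$.

*Dominant switch points.* Define $H=H_{\lambda_1}$ and $\xi_0,\xi_\pm$ as in Step 2. Let $\hat v_i,\hat v_j$ be the profiles that equal $v_*+\lambda_1\delta$ at $\xi_0$. Both have lift $\lambda_1$ in the window, and

$$(\hat v_i-\hat v_j)'=\delta\,(H''(\xi)+o(1)).$$

Hence $(\hat v_i-\hat v_j)/(\delta\tau)$ converges to $H'-H'(\xi_0)$, together with its derivative.

At a tangent or kink point, follow both curves between their crossings near $\xi_-$ and $\xi_+$. Use $\hat v_j$ on the left and $\hat v_i$ on the right. Since $z=O(\delta\tau)$, the error in (16) is $o(\delta)$. Beyond the crossings, the other named row holds when $G(s,v)\ge0$. For bounded $\xi$ this follows from $H''>0$, and for large $|\xi|$ the slack exceeds $K\delta$.

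At a discontinuity point, follow both curves from $\xi=0$ to the crossing near $\xi_+$, and then use $\hat v_i$. Here $z(s_0)=O(\varepsilon^{2/3})$. Continue $z$ linearly to zero on $[s_0-\sqrt\varepsilon,s_0]$. On the left put $v=\hat v_{j'}-N_{j'}z$, with the $j'$-profile chosen to make $v$ continuous. On the added interval, $z'=O(\varepsilon^{1/6})$ and $\int|z|=o(\varepsilon)$.

In all three cases, both outgoing lifts equal $\lambda_1$.

*Dominant smooth handovers.* Let $\hat v_i$ be the incoming profile, of lift $\ell$. Let $\hat v_j$ be a $j$-profile of lift $\ell+\lambda_1$. In the window, change the equations of the torque rows among $i,j$ to $\hat v_k'=F_k-K_1\delta$. This moves the curves by only $O(\delta\tau)$. So $(\hat v_j-\hat v_i)/\delta$ converges to $\lambda_1-g\xi^2$, together with its derivative.

Follow both curves between their two crossings. Use $\hat v_i$ before and $\hat v_j$ after. We have $|z|\le(\lambda_1/\rho+o(1))\delta$ for every fixed $K_1$, so a large $K_1$ absorbs the error in (16).

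Beyond the crossings, an inactive torque row has slack at least $K^{-1}\tau\gg\delta$. If $i$ is a velocity row, then $\hat v_j\le\hat v_i=1/A_i$ after the second crossing for bounded $\xi$, and for large $\xi$ its slack exceeds $K\delta$.

The resulting motion has duration

$$\int\frac{ds}{v}=T_*-c\,\delta\sum_{s_0\ \mathrm{dominant}} w(s_0)\lambda(s_0)+o(\delta).$$

Letting $c\to1$ proves (ii). It also proves (i) whenever (ii) applies.

*Step 5: To prove the lower bound in the two remaining cases.*

It suffices to create a positive lift at one dominant junction while losing $o(\delta)$ time. Step 4 carries this lift to the next peak with $z=0$, treating all other junctions as not dominant. Below, $c>0$ is small and fixed.

*Jump handover.* Here $\delta=\sqrt\varepsilon$. Take $\mathbf n$ along $(N_j-N_i)(s_0)$ and put

$$z=c\,(\delta-|s-s_0|)_+\,\mathbf n,$$

so that $\int|z|=c\varepsilon$. Put $v=\hat v_i-N_iz$ on the left and $v=\hat v_j-N_jz$ on the right. The curve $\hat v_i$ starts on $v_*$, and $\hat v_j$ is chosen to make $v$ continuous. On the support of $z$, the torque profiles are modified by $-K_1\delta$ as above.

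The outgoing lift is $\rho c$. Slopes change by $O(c)$, so all inactive torque rows hold. If $i$ is a velocity row, then $u_i-v_i$ vanishes at $s_0$ and has negative slope on its right, by (5). So that row holds too.

*Zero-inertia point.* Put $s_0=0$ and $h=\varepsilon^{1/3}$, and drop the index $k$. Then $\delta=h^{1+2r}\gg h^2$. Let $E$ be a nonzero smooth function supported in $[1,2]$, with $0\le E\le1$. Take $\mathbf n$ along $M(0)$ and set

$$e=-c\,\varepsilon E(s/h)\,\mathbf n,\qquad v^2=x_*+X.$$

Here $X=0$ for $s\le h$, and afterwards

$$\tfrac12AX'+BX=-x_*Me''.$$

Near zero we have $e'=O(h^2)$, $e''=O(h)$, $X=O(ch)$ and $X'=O(c)$. Thus the active row holds up to $O(h^2)=o(\delta)$, and the other rows keep positive slack.

The integrating factor of the equation is $\mu=s^{2r}(1+O(s))$. For $s\ge2h$,

$$\mu X=\frac{2c\,v_0^2\,|M(0)|}{A'(0)}\,h^{1+2r}\Big(\int\xi^{2r-1}E''(\xi)\,d\xi+o(1)\Big).$$

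The integral equals $(2r-1)(2r-2)\int\xi^{2r-3}E\,d\xi$, which is positive for $r<1/2$. Hence $X>0$ beyond $2h$, and the lift at a fixed distance is positive. The time lost on $[h,2h]$ is $O(h^2)=o(\delta)$. This proves (i). $\square$

*Remark 1.* Below the $MVC$, an $\alpha$-profile and a $\beta$-profile can cross in only one direction [10]. Above it, they cross in the opposite direction and enclose two lenses. Steps 2 and 4 show that the robot can follow both profiles at once, provided each lens has area at most $2\rho v_0\varepsilon$, to leading order. The best crossing makes the two areas equal, as in Maxwell's construction.

*Remark 2.* For pure joint acceleration limits, $B_k=A_k'$ and so $r=1$. Zero-inertia switch points, the most frequent kind in practice [7], are then never dominant. With coupled dynamics they can dominate, as Case 3 below shows.

## IV. Examples

### A. Models

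The first robot is a planar table with $|\ddot q_1|,|\ddot q_2|\le1$. Its paths have the form $q=(X+Y(X),\,X-Y(X))$.

The second is a polar arm, with

$$(1+R^2)\ddot\phi+2R\dot R\dot\phi=f_1,\qquad \ddot R-R\dot\phi^2=f_2,\qquad |f_2|\le1.$$

The bound on $|f_1|$ and all velocity limits are large enough to be inactive on $v_*$.

### B. Results

*Case 1: Kink and tangent points.* Let $Y(0)=Y'(0)=0$ and $Y''=f=(1-|X|^\nu)_+$, with $\nu\in\{1,2\}$. Take $|X|\le L$, where $L+Y(L)=17/2$. For $\nu=1$ the path is a $C^2$ cubic spline.

The inequality $\ddot q_1-\ddot q_2\le2$ forces $\dot X\le1$ at $X=0$. On $X>0$, no profile can therefore exceed the one that accelerates $q_1$ at unit rate from speed 1 to speed 3 and then brakes at unit rate.

This profile is feasible. Braking occurs on the straight part. During acceleration,

$$\ddot q_2=2\ddot X-1,\qquad \ddot X=\frac{\Phi}{(1+Y')^3},\qquad \Phi=(1+Y')^2-f\,(1+2X+2Y).$$

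We have $\Phi(0)=0$ and $d\Phi/dX=-f'\,(1+2X+2Y)\ge0$. So $\Phi\sim X^\nu$ near zero, and $|\ddot q_2|<1$ for $X>0$.

The left half is the mirror image. Thus $v_*$ is regular and $T(0)=10$. The only switch point is $X=0$, where

$$v_0=\sqrt2,\quad \rho=2,\quad b=2\sqrt2,\quad g=2^{1-\nu/2},\quad w=\sqrt2\int_1^3\frac{du}{u^2}=\frac{2\sqrt2}{3}.$$

Formula (14) gives

$$10-T(\varepsilon)\sim\frac{2\sqrt2}{3}\Big(\frac{3\varepsilon}{4}\Big)^{1/3}\quad(\nu=1),\qquad 10-T(\varepsilon)\sim\Big(\frac{2\sqrt2}{3}\Big)^{3/2}\varepsilon^{1/2}\quad(\nu=2).$$

In particular, the exponent in *Property 1* is attained.

*Case 2: Smooth handovers.* Let $Y=cX^2/2$ on $[-1,3]$, with $c>0$ small, and put $x=\dot X^2$. The optimal $x$ is close to $2\min(X+1,3-X)$ and has one peak.

The two upper bounds on $\ddot X$ differ by a nonvanishing multiple of $x+X$. The two lower bounds differ by a nonvanishing multiple of $x-X$. The first factor has one simple zero during acceleration, and the second has one during braking. Hence $v_*$ is regular with two smooth handovers, and $T(0)-T(\varepsilon)\asymp\varepsilon^{2/3}$.

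*Case 3: Zero-inertia points.* Let the polar arm follow $R=1+c\phi^2/2$ for $|\phi|\le1$, with $1<c<2$. Put $x=\dot\phi^2$, $r=1-1/c$ and $\mu=\phi^{2r}e^{-\phi^2/2}$. For $\phi>0$, the radial equation becomes

$$\frac{d(\mu x)}{d\phi}=\frac{2\mu f_2}{c\,\phi}.$$

The greatest feasible profile is even, and for $\phi>0$ it satisfies

$$\mu(\phi)\,x(\phi)=\min\Big(\int_0^\phi\frac{2\mu(u)}{cu}\,du,\ \int_\phi^1\frac{2\mu(u)}{cu}\,du\Big).$$

It is regular, with two peaks and one zero-inertia switch point at $\phi=0$. The ratio at this point is $r$, since $B_k/A_k'$ at a zero of $A_k$ does not depend on the parametrization. Therefore

$$T(0)-T(\varepsilon)\asymp\varepsilon^{\,1-2/(3c)}.$$

As $c$ varies, these analytic paths realize every exponent in $(1/3,2/3)$.

## V. Conclusion

Under H1–H3, the *NI* time is within $O(\varepsilon^{1/3})$ of the optimum in an $\varepsilon$-tube, and this is sharp. For regular profiles with a dominant junction, the order of the gap can be read from the phase plane. When the dominant junctions are tangent, kink or discontinuity points, or smooth handovers, the area rule solves the full problem to leading order.

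For dominant zero-inertia points and jump handovers, only the order is determined here. Profiles that are not regular are covered only by the general bound. Nonholonomic vehicles, such as the unicycle of [10], lie outside our assumptions.

## Appendix

### A. Proof of Property 1

Clearly $T(\varepsilon)\le T(0)\le T_*$. Take an $\varepsilon$-motion of duration $T$, and put $h=\varepsilon^{1/3}$. Let a bar denote convolution in time with a fixed smooth probability kernel, rescaled to $[-h,h]$. By (7),

$$\bar s=s+O(h),\quad \dot{\bar s}=v+O(h),\quad \ddot{\bar s}=\dot{\bar v}+O(\varepsilon/h),\quad \dot{\bar p}=O(\varepsilon/h^2)=O(h).$$

Suppose $\bar s$ is at distance at least $K_1h$ from every knot, with $K_1$ large. Then the coefficients vary by $O(h)$ over the averaging interval. From (8) and (9) we obtain

$$A_k(\bar s)\ddot{\bar s}+B_k(\bar s)\dot{\bar s}^2+C_k(\bar s)\le Kh,\qquad A_k(\bar s)\dot{\bar s}\le1+Kh,$$

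for torque and velocity rows respectively.

On a maximal time interval with $\dot{\bar s}>0$, define $X(\bar s)=\dot{\bar s}^2$, and extend $X$ by zero. It is $K$-Lipschitz and supported in $[-3\varepsilon,s_e+3\varepsilon]$. It satisfies (3) up to $Kh$ outside the $K_1h$-neighborhoods of the knots.

Remove those neighborhoods from $[-3\varepsilon,s_e+3\varepsilon]$. Let $\psi$ map each smooth piece of $[0,s_e]$ affinely onto the corresponding remaining interval. Then $\psi(s)-s$ and $\psi'-1$ are $O(h)$. So $X\circ\psi$ vanishes at both ends, satisfies (3) up to $Kh$ on every piece, and has jumps of size $O(h)$ at the knots.

Choose $J$ affine on each piece, with the same jumps, zero at both ends, and with $J,J'=O(h)$. By (4), $|J|\le Khx_*$. By H2, the function $(1-K_2h)(X\circ\psi-J)_+$ is feasible for large $K_2$. It is thus at most $x_*$, and

$$X\circ\psi\le(1+Kh)\,x_*.$$

Since $X$ and $x_*$ are Lipschitz, this gives (11).

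Almost every point of $[0,s_e]$ is passed by $\bar s$ with positive speed. Also, $\psi$ maps $[K\varepsilon,s_e-K\varepsilon]$ into $[0,s_e]$. Using (4) again,

$$T+2h\ge\int_{K\varepsilon}^{s_e-K\varepsilon}\frac{\psi'\,ds}{\sqrt{(1+Kh)x_*}}\ge(1-Kh)T_*-K\sqrt\varepsilon.$$

Hence $T(\varepsilon)\ge T_*-Kh$. Letting $\varepsilon\to0$ gives $T(0)=T_*$, and (10) follows. $\square$

### B. Proof of Property 2

The functions $s(t),v(t)$ are uniformly Lipschitz. By (7) and (11), any subsequential limit satisfies $\dot s=v\le v_*(s)$ and goes from $0$ to $s_e$ in time at most $T_*$. Then $\int_0^{s(t)}ds/v_*-t$ is nonincreasing and vanishes at $t=0$ and $t=T_*$. So the limit is the *NI* motion, which proves the first assertion.

On $I$, the functions $v,p$ are now uniformly Lipschitz in $s$. Moreover, $dt=(1+O(\varepsilon))\,ds/v$ and $p=ve'+O(\varepsilon)$. Inequality (8) becomes

$$A_kv'+B_kv+C_k/v+M_kp'+R_kp\le K\varepsilon.\tag{17}$$

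For a row vector function $L$, integration by parts on any subinterval gives

$$\Big|\int Lp\,ds\Big|\le K\varepsilon\,(\sup|L|+\operatorname{Var}L).\tag{18}$$

(a) For $A_k>0$, inequality (17) gives

$$u_k'\le F_k(s,v)+(N_k'-R_k/A_k)p+K\varepsilon.$$

Since $|p|^2=O(\varepsilon)$,

$$F_k(s,v)=F_k(s,u_l)-\partial_vF_k(s,v)N_lp+O(\varepsilon).$$

The terms linear in $p$ are negligible by (18). The case $A_k<0$ is the same with the inequality reversed.

(b) Take $l=k$ in (a). Subtract the primitive of the negligible term from $u_k$ and apply Gronwall's inequality, in either direction. For a velocity row use (9).

(c) We have $1/v=1/u_k+N_kp/v^2+O(\varepsilon)$, and the middle term is negligible. Convexity gives $1/v_*-1/u_k\le(u_k-v_*)/v_*^2$.

(d) Integrate $u_i-u_j=(N_i-N_j)ve'+O(\varepsilon)$ by parts. Each of the two boundary terms has size at most $(\rho v_0+o(1))\varepsilon$. The remainder is $O(\varepsilon)$ times the length of the interval. $\square$

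### C. Proof of Property 3

Drop the index $k$, and put $f(s,v)=-(Bv^2+C)/A$. Near $s=0$ we have $A>0$. The computation in Appendix B(a), carried out in time, gives

$$\dot u\le f(s,u)+Lp+K\varepsilon,$$

with $L$ uniformly Lipschitz. By (7), $\int_0^tLp\,dt=O(\varepsilon)$. Set $\sigma=s+Ne$ and $U=u-\int_0^tLp\,dt$. Then

$$\dot\sigma=U+O(\varepsilon),\qquad \dot U\le f(\sigma,U)+K\varepsilon,\qquad \sigma(0)=U(0)=0.$$

Let $s_*(t)$ be the *NI* motion, and put $y_1=\sigma-s_*$, $y_2=U-\dot s_*$. These satisfy

$$\dot y_1=y_2+O(\varepsilon),\qquad \dot y_2=a_1y_1+a_2y_2-m+K\varepsilon,$$

where $a_1,a_2$ are bounded and $m\ge0$. The $(1,2)$ entry of the transition matrix from $t'$ to $t\ge t'$ is $(t-t')(1+O(t-t'))$. It is nonnegative on a short fixed time interval, so $y_1\le K\varepsilon$ there. For small $\eta$, this gives the bound on the time saved.

Extend $x_*$ to small negative $\sigma$ as a solution of its linear equation, and put $Z=U^2-x_*(\sigma)$. While $U\ge0$,

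$$\dot Z\le-2(B/A)\,UZ+K\varepsilon.$$

At the last zero of $U$ before $s=\eta$, we have $Z\le K\varepsilon$, because $\sigma\ge-K\varepsilon$. Gronwall's inequality gives $Z\le K\varepsilon$ at $s=\eta$. This is the speed bound. $\square$

### D. Proof of Property 4

Put $s_0=0$, $h=\varepsilon^{1/3}$ and $\bar r=\min(r,3/4)$, and drop the index $k$. Let $y=v-v_*$ and $d=Mp$. Subtracting the equation of $v_*$ from (17) gives

$$Ay'+\tilde By+d'+Lp\le K\varepsilon,\qquad \tilde B=B-\frac{C}{vv_*},\quad L=R-M'.\tag{19}$$

The function $\tilde B$ is uniformly Lipschitz, and $\tilde B(0)\to2rA'(0)$. By (11), $y\le Kh$. Since $C<0$, it follows that $\tilde B/A\ge2r/s-K$ for $h\le s\le\eta$.

*Decay of the lift.* Fix $s_1\in[2h,\eta]$. On $[h,s_1]$ put

$$\mu(s)=\exp\Big(-\int_s^{s_1}\tilde B/A\Big)\le K(s/s_1)^{2r}.$$

Let $\chi$ rise smoothly from 0 at $h$ to 1 at $2h$ and be constant outside $[h,2h]$, with $\chi^{(m)}=O(h^{-m})$. The function $f=\chi\mu/A\ge0$ satisfies

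$$|f^{(m)}|\le Ks^{-1-m}(s/s_1)^{2\bar r},\qquad m=0,1,2.$$

Multiply (19) by $f$ and integrate by parts:

$$(y+d/A)(s_1)\le\int\chi'\mu y+\int(f'M-fL)p+K\varepsilon\int f.$$

The first term is at most $Kh(h/s_1)^{2\bar r}$. By (18), the others are at most

$$K\varepsilon\int_h^{s_1}s^{-3}(s/s_1)^{2\bar r}ds\le Kh(h/s_1)^{2\bar r}.$$

Together with the mirror estimate, this gives

$$u-v_*=y+d/A\le Kh\,(h/|s|)^{2\bar r},\qquad 2h\le|s|\le\eta.\tag{20}$$

The claims at $\pm\eta$ follow.

*A weighted bound.* Let $\zeta=(s^2+h^2)^{1/2}$ and $0\le a<1$. Suppose $0\le\omega\le K\zeta^a$ and $|\omega'|\le K\zeta^{a-1}$. Use $y\le Kh$ for $|s|\le2h$, and use (20) elsewhere. By (18), the integral of $\omega d/A$ over $2h\le|s|\le\eta$ is $O(\varepsilon h^{a-1})$. Therefore

$$\int_{-\eta}^{\eta}\omega y\le Kh^{2+a}+Kh^{1+2\bar r}\int_{2h}^{\eta}s^{a-2\bar r}ds.\tag{21}$$

The time saved is $\int_{-\eta}^\eta y/(vv_*)\,ds+O(\varepsilon)$. If $r<1/2$, take $\omega=1/(vv_*)$ and $a=0$. Then (21) gives the bound $Kh^{1+2r}$.

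*The case $r>1/2$.* Fix $0<a<2\bar r-1$. Let $c_0$ be the value of $1/((\tilde B-A')vv_*)$ at $s=0$, which has a positive finite limit. Now take the test function

$$f=c_0\big(1-(\zeta/\zeta(\eta))^a\big)\ge0.$$

It vanishes at $\pm\eta$. Multiplying (19) by $f$, integrating by parts and using (18), we get

$$\int_{-\eta}^\eta\big((\tilde B-A')f-Af'\big)y\le K\varepsilon h^{a-1}=Kh^{2+a}.\tag{22}$$

The remaining weight $\omega=1/(vv_*)-(\tilde B-A')f+Af'$ equals

$$\Big[\frac1{vv_*}-c_0(\tilde B-A')\Big]+c_0\Big(\frac{\zeta}{\zeta(\eta)}\Big)^a\Big[\tilde B-A'-\frac{a\,sA}{\zeta^2}\Big].$$

The first bracket vanishes at zero and is Lipschitz, with a constant independent of $\eta$. For small $\eta$ and $\varepsilon$, the second bracket is at least $(2r-1-a)A'(0)/2>0$. Also $(\zeta/\zeta(\eta))^a\ge|s|/(2\eta)$. Hence $\omega\ge0$ for small $\eta$, and $\omega$ satisfies the hypotheses of (21).

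Adding (21) and (22) bounds the time saved by $Kh^{2+a}=o(\varepsilon^{2/3})$. $\square$
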